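# Near-Optimal Stochastic Deadline Scheduling in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with deadlines and convex non-completion penalties share $M$ processors whose operating cost is random. Whittle's index policy is nearly optimal for this problem in light traffic, but it can forfeit almost all of the attainable gain when processors are scarce. This paper gives randomized policies with guarantees at every load. Costs and arrivals may be arbitrarily dependent, provided that they are unaffected by the schedule and can be simulated given the past. For every fixed $\varepsilon>0$ and every $M$, a polynomial-time policy has a gap-to-optimality of at most $\varepsilon V$ per processor per slot, where $V$ bounds the value of a unit of work. If the positive values of each unit vary by at most a constant factor, a polynomial-time policy earns a fraction $1-\varepsilon$ of the optimal gain with adjustable rates, and a fraction $(1-\varepsilon)(1-M^{-1/2})$ with on/off processors. The degrees of the polynomials depend on $\varepsilon$.

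**Index Terms.** Stochastic deadline scheduling; restless bandits; approximation schemes; multistage stochastic programming; online matching.

## I. Introduction

A service center with $M$ processors receives jobs, each with a workload and a deadline. The cost of processing fluctuates, and unfinished work is penalized. An electric vehicle charging station that buys energy at a real-time price is the standard example.

Yu, Xu and Tong [1] modeled this problem as a restless bandit with a Markov cost. They sought a scalable policy with a small gap-to-optimality, and showed that Whittle's index policy [2] is one in light traffic. In that regime the capacity constraint is rarely active.

The problem changes when the constraint binds. All jobs see the same cost, so they compete for the same cheap slots, and this randomness does not average out in a large system. The value of waiting depends on future congestion, which depends on past costs and arrivals. A dynamic program over either the queue or the cost history has exponential size. We show that the optimum can nevertheless be approached in polynomial time.

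### A. Summary of Results

The main result, Theorem 2, is an additive polynomial-time approximation scheme. It holds for every number of processors, every load, job-specific convex penalties, and any exogenous input with finitely many possible paths that can be simulated conditionally. In the model of [1], with discount factor $\beta$, it gives a gap of at most
$$\varepsilon\,CM/(1-\beta),$$
where $C$ bounds the value of one unit of work (Corollary 2). For fixed $\varepsilon$, the work per slot is polynomial in the queue size and the maximum lead time. For Whittle's policy, the same gap can be a constant fraction of $CM/(1-\beta)$ for every $M$ (Example 1).

The scheme averages several virtual schedules, called passes. Each pass ranks jobs by an index computed from a forecast of the earlier passes. Suppose that the positive values of each unit of work vary by a factor of at most $R$. Theorem 1 shows that
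$$O\big(\varepsilon^{-2}\log(R/\varepsilon)\big)$$
passes give a fraction $1-\varepsilon$ of the optimal gain with adjustable rates. This number is independent of the horizon, the lead times, the number of jobs and the law of the input. The same result holds for fractional online matching with arbitrary correlations and unbounded degrees (Corollary 1).

These are complexity results. The exponents in the running times are large, particularly when $M$ is small.

### B. Related Work

The authors of [1] proved indexability and bounded the gap of Whittle's policy. Their bound vanishes as $M\to\infty$ if the mean number of Poisson arrivals in one maximum lead time is below $M/e$. Xu, Pan and Tong [3] established a partial priority order among jobs.

The large-system theory of restless bandits [4]–[6] and the constant-factor algorithms of [7] concern arms that evolve independently given the actions. A common random cost violates this assumption. Brown and Zhang [8] allow a shared signal and obtain asymptotic optimality using multipliers that depend on its history. The number of such histories grows exponentially with the horizon.

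The closest work uses nested simulation of bounded depth. Chen and Goldberg [9] developed this approach for optimal stopping. Cetin, Chen and Goldberg [10] and Zhang and Jaillet [11] evaluate gradient iterates for multistage programs on demand, by recursive simulation. We use that device. The guarantees in [10] are additive, and its application to matching assumes bounded degree. Deadline scheduling has unbounded degrees, because a job can use many slots and a slot is contested by many jobs.

Our first new step removes the dependence of the nesting depth on degree, by letting prices rise within a pass. Exponential prices are classical in online routing and packing [12], [13]. Streaming algorithms for matching also use a number of passes that depends only on the accuracy [14], [15]. A streaming algorithm, however, sees the whole input before it commits. Here every pass must be causal.

Our second new step handles on/off processors when $M$ is small. It uses the interval structure of deadlines. In general bipartite graphs, approximating the best integral online policy within some constant is PSPACE-hard [16]. We draw on the shifting technique [17], sparse sampling [18], Glover's matching rule [19], and the idea of treating small components exactly and large ones in expectation [20].

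## II. Problem Formulation

### A. Model Assumptions

We first consider a finite horizon.

- **A1.** There are $H$ slots and $M$ processors. Preemption is free.
- **A2.** On arrival, job $j$ reveals its window (the interval of slots from arrival to deadline), its integer size $B_j$, and values $m_{j,1}\ge\dots\ge m_{j,B_j}\ge0$. Let $U_j(i)=m_{j,1}+\dots+m_{j,i}$, with linear interpolation between integers.
- **A3.** Each unit of work done in slot $t$ also earns $v_t$. This number is revealed at the start of the slot and may be negative.
- **A4.** The input is unaffected by the schedule and has finitely many possible paths. Given a history, a simulator returns an independent sample of the remaining input.

A policy uses the history through slot $t$ to choose $a_{j,t}\in\{0,1\}$, with $a_{j,t}=0$ outside the window of $j$. It must satisfy $\sum_j a_{j,t}\le M$ and $\sum_t a_{j,t}\le B_j$. Its *gain* is
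$$\mathbb E\Big[\sum_{j,t}v_ta_{j,t}+\sum_jU_j\Big(\sum_ta_{j,t}\Big)\Big].$$
Let $\mathrm{OPT}$ be the largest gain of such an *on/off* policy. Let $\mathrm{OPT}_f\ge\mathrm{OPT}$ be the largest gain with *adjustable rates* $a_{j,t}\in[0,1]$.

Let $n$ be a known bound on $\sum_jB_j$. We may truncate $B_j$ to the length of its window. Running times count arithmetic operations, random draws, table look-ups and simulator calls. They do not depend on the number of possible paths.

### B. The Markovian Model

In [1] there are $N$ queue positions, a finite Markov cost $c[t]\in[c_{\min},c_{\max}]$, and a convex penalty $F\ge0$ with $F(0)=0$. Lead times are at most $\bar T$ and sizes are at most $\bar B$. A job holds its position through its last slot $d_j$, whether or not it is finished, so arrivals are exogenous. Set
$$v_t=\beta^t(1-c[t]),\qquad m_{j,i}=\beta^{d_j}\big[F(B_j-i+1)-F(B_j-i)\big].$$
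The gain of a policy is then its discounted reward minus the reward of never processing. Define
$$C=(1-c_{\min})^++F(\bar B)-F(\bar B-1).$$

**Example 1.** Let $N=MT$ and $F=0$. Every $T$ slots, each position receives a job of size one and lead time $T$. The cost has period $T$. It takes distinct values in $[1/3,1/2]$ in the first $T-1$ slots and is $0$ in the last. Suppose $\beta^{T-1}>2/3$.

A job on its own strictly prefers the last slot. Its Whittle index is therefore negative until then, and Whittle's policy serves only $M$ jobs per period. Serving $M$ jobs in every slot earns at least $T/2$ times as much. Thus Whittle's policy obtains at most a fraction $2/T$ of the optimal gain, for every $M$. Here $C=1$, and the gap is at least $(1/2-1/T)M/(1-\beta)$.

### C. Units and Plans

Split job $j$ into *units* $u=(j,i)$ with values $m_u=m_{j,i}$. Using unit $u$ in a slot $t$ of its window has *weight* $w_{u,t}=v_t+m_u$.

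A *plan* is a family $y_{u,t}\ge0$, determined by the history through $t$, that vanishes unless $t$ is in the window of $u$ and $w_{u,t}>0$. It must satisfy
$$\sum_{u\in j}y_{u,t}\le1,\qquad \sum_uy_{u,t}\le M, \tag{1}$$
$$\sum_ty_{u,t}\le1. \tag{2}$$
Its value is $W(y)=\mathbb E\sum_{u,t}w_{u,t}y_{u,t}$.

**Lemma 1.** *For every plan, the rates $a_{j,t}=\sum_{u\in j}y_{u,t}$ have gain at least $W(y)$. The maximum of $W$ is $\mathrm{OPT}_f$ over all plans, and $\mathrm{OPT}$ over $0/1$ plans.*

*Proof.* The number $U_j(s)$ is the maximum of $\sum_{u\in j}m_uz_u$ subject to $0\le z_u\le1$ and $\sum_uz_u=s$. This proves the first claim. Conversely, given a policy, assign each job's service to its units in order, and delete the terms of nonpositive weight. The result is a plan whose value is at least the gain. ∎

A *ceiling* for $u$ is a number $V_u>0$, known when the job arrives, such that $w_{u,t}\le V_u$ throughout the window. An instance has *spread at most $R$*, where $R\ge1$, if ceilings are given with $V_u\le Rw_{u,t}$ whenever $w_{u,t}>0$. Different units may have arbitrarily different ceilings.

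## III. An Iterated Index Policy

### A. Passes and Prices

Fix $\eta,\delta\in(0,1/3]$ and put
$$K=\lceil\eta^{-2}\ln(2/\delta)\rceil,\qquad K'=\lceil(1+3\eta)K\rceil.$$
Since $\eta K\ge1$, we have $K/K'\ge1-4\eta$. Divide time into *blocks* of $\ell$ slots, the last possibly shorter. The basic case is $\ell=1$.

A *pass* is a $0/1$ family that meets all the requirements of a plan except (2). In place of (2), it may use each unit at most once per block. We construct passes $x^1,\dots,x^K$. Let $s^k_{u,t}$ count the uses of $u$ by pass $k$ before the block containing $t$, and let $s^k_u$ count all its uses of $u$.

Define *terminal prices* by $P_u^1=\delta V_u$ and
$$P_u^{k+1}=\text{the point of }[\delta V_u,2V_u]\text{ nearest to }(1-\eta)(1+\eta)^{s^k_u}P^k_u. \tag{3}$$
These depend on the whole input path. The *current price* is
$$\pi^k_{u,t}=(1+\eta)^{s^k_{u,t}}\;\mathbb E_t[P^k_u], \tag{4}$$
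where $\mathbb E_t$ is expectation given the history through slot $t$. If the passes are randomized, their random seeds are independent of the input and are held fixed in $\mathbb E_t$.

The second factor in (4) forecasts how heavily the earlier passes use the unit. The first factor raises its price as the current pass uses it.

**Algorithm 1.** In each slot $t$:

1. Advance every pass $k$.
   - If $\ell=1$, give job $j$ the index $\max_{u\in j}(w_{u,t}-\pi^k_{u,t})$. Select up to $M$ jobs with the largest positive indices, and use a maximizing unit of each.
   - If $\ell>1$, follow a causal rule that maximizes the expected sum of $w_{u,t}-\pi^k_{u,t}$ over the uses in the current block.
2. Order the uses of each unit by slot, and within a slot by pass. *Retain* the first $K'$.
3. Let $y_{u,t}$ be the number of retained uses of $u$ in slot $t$, divided by $K'$.

The output is a plan. It is causal, it satisfies (1) because $K\le K'$, and it satisfies (2) by step 2. Unlike Whittle's index, the index in step 1 depends on the history of the whole system.

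### B. A Bound on the Gap-to-Optimality

For a comparison plan $x^*$, the *shortfall* of pass $k$ is
$$\Delta_k=\mathbb E\sum_{u,t}(w_{u,t}-\pi^k_{u,t})(x^*_{u,t}-x^k_{u,t}).$$
If step 1 is carried out exactly, then $\Delta_k\le0$ for every $0/1$ plan $x^*$, and for every plan when $\ell=1$. The next lemma also allows inexact passes.

**Lemma 2.** *Let $x^1,\dots,x^K$ be any passes with $\Delta_k\le\Delta$ for all $k$. The plan formed in steps 2 and 3 satisfies*
$$W(y)\ge\frac K{K'}\Big(W(x^*)-\delta\,\mathbb E\sum_{u,t}V_ux^*_{u,t}-\Delta\Big).$$

The proof is in Appendix A. Because $P^k_u$ involves only the passes before $k$, simulation needs to be nested through only $K$ passes.

**Lemma 3.** *Passes can be generated online with the following guarantees.*

*(a) If $\ell=1$, then $\Delta_k\le\eta\,\mathrm{OPT}$ for every plan $x^*$. The running time is $n^{O(1)}\big(H\log(2n)/(\delta\eta)\big)^{O(K)}$.*

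*(b) If all ceilings equal $V$ and $\ell$ is arbitrary, then $\Delta_k\le2\eta VMH$ for every $0/1$ plan $x^*$. The running time is $\big(nH/(\delta\eta)\big)^{O(KM\ell^2)}$.*

The proof is in Appendix B.

## IV. Performance with Adjustable Rates or Many Processors

With adjustable rates, a plan can be executed directly. With many on/off processors, it can be rounded at little cost.

**Lemma 4.** *Any plan $y$ can be converted online, in polynomial time, into an on/off policy with gain at least $(1-M^{-1/2})W(y)$.*

The proof is in Appendix C.

**Theorem 1.** *Assume A1–A4 and spread at most $R$, and let $0<\varepsilon\le1/2$. There is an adjustable-rate policy with gain at least $(1-\varepsilon)\mathrm{OPT}_f$. There is also an on/off policy with gain at least*
$$(1-\varepsilon)(1-M^{-1/2})\,\mathrm{OPT}_f.$$
*Both run in time*
$$n^{O(1)}\big(HR\log(2n)/\varepsilon\big)^{O(\varepsilon^{-2}\log(R/\varepsilon))},$$
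*which is polynomial for fixed $\varepsilon$ and $R$.*

*Proof.* Take $\ell=1$, $\eta=\varepsilon/6$ and $\delta=\eta/R$, and let $x^*$ be an optimal plan. Plans use only positive weights, so $\delta\,\mathbb E\sum V_ux^*_{u,t}\le\eta W(x^*)$. Lemmas 2 and 3(a) give
$$W(y)\ge(1-4\eta)(1-2\eta)\mathrm{OPT}_f\ge(1-\varepsilon)\mathrm{OPT}_f.$$
Apply Lemmas 1 and 4. ∎

Lemmas 2 and 3 use only that $w_{u,t}$ is known in slot $t$ and is at most $V_u$. They do not use the form $v_t+m_u$. Taking $M=1$, one unit per job, and weight zero for missing edges gives the following.

**Corollary 1.** *Consider fractional bipartite matching with $n$ offline vertices and $H$ online vertices. Each online vertex reveals its weighted edges on arrival, and the input satisfies A4. Suppose the positive weights at each offline vertex $u$ lie in a known interval $[V_u/R,V_u]$. Then a fraction $1-\varepsilon$ of the optimal online value can be earned within the time bound of Theorem 1, with no restriction on degrees.*

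Vertex-weighted matching is the case $R=1$.

## V. Performance for Any Number of Processors

Lemma 4 is weak when $M$ is small. In that case we use longer blocks and follow one random pass in each block. Jobs with short windows are then scheduled exactly as in that pass. For jobs with long windows, the random errors either average out or are absorbed by serving another job in deadline order.

**Theorem 2.** *Assume A1–A4, and suppose $m_u\le V$ and $w_{u,t}\le V$ always. For every $0<\varepsilon\le1/2$ and every $M$, there is an on/off policy with gain at least*
$$\mathrm{OPT}-\varepsilon VMH.$$
*It runs in time $(2nH)^{f(\varepsilon)}$, where $f(\varepsilon)=(1/\varepsilon)^{O(1/\varepsilon)}$.*

No bound on the spread is needed. The proof is in Appendix D. Appendix E transfers both theorems to the infinite horizon.

**Corollary 2.** *Consider the discounted model of Section II-B, with any $N$, $M$, $\beta$ and initial state. Fix $0<\varepsilon\le1/2$.*

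*(a) There is an on/off policy with gap-to-optimality at most $\varepsilon CM/(1-\beta)$ whose work per slot is polynomial in $N$ and $\bar T$.*

*(b) Suppose that $c_{\max}<1$ and that $R=\beta^{1-\bar T}(1-c_{\min})/(1-c_{\max})$ is bounded by a constant. Then a policy with polynomial work per slot earns at least a fraction $(1-\varepsilon)(1-M^{-1/2})$ of the optimal gain, for every $F$.*

## VI. Conclusion

For any fixed accuracy per processor and slot, stochastic deadline scheduling can be solved in polynomial time, at every load and under arbitrary dependence in a simulable input. Three questions remain open here. The first is whether the degree of the polynomial can be made independent of $\varepsilon$. The second is whether the multiplicative guarantee can be had in polynomial time without bounded spread. The third is whether the factor $1-M^{-1/2}$ in that guarantee can be removed.

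## Appendix A: Proof of Lemma 2

Number the units in order of arrival, and set all quantities to zero for units that never arrive. Write
$$Z^k_u=(1+\eta)^{s^k_u}P^k_u,\qquad z_u=\sum_tx^*_{u,t}\le1,\qquad e^k_u=\frac{\big((1-\eta)Z^k_u-2V_u\big)^+}{\eta}.$$

*Step 1: the value of the passes.* Given the seeds, $x^k_{u,t}$, $x^*_{u,t}$ and $s^k_{u,t}$ are known in slot $t$. By the tower property, we may therefore replace $\mathbb E_t[P^k_u]$ by $P^k_u$ in the expectations below. The successive uses of $u$ by pass $k$ have exponents $0,1,\dots,s^k_u-1$. Summing the geometric series, and using $s^k_{u,t}\le s^k_u$, gives
$$\mathbb E\sum_t\pi^k_{u,t}x^k_{u,t}=\mathbb E\,\frac{Z^k_u-P^k_u}\eta,\qquad \mathbb E\sum_t\pi^k_{u,t}x^*_{u,t}\le\mathbb E[Z^k_uz_u].$$
Hence
$$W(x^k)\ge W(x^*)-\Delta+\mathbb E\sum_u\frac{(1-\eta z_u)Z^k_u-P^k_u}\eta. \tag{5}$$

On every path,
$$(1-\eta z_u)Z^k_u\ge P^{k+1}_u+\eta e^k_u-\eta\delta V_uz_u. \tag{6}$$
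Indeed, if $(1-\eta)Z^k_u\ge\delta V_u$, then $(1-\eta)Z^k_u=P^{k+1}_u+\eta e^k_u$, and (6) follows from $z_u\le1$. Otherwise $P^{k+1}_u=\delta V_u$ and $e^k_u=0$, and (6) follows from $Z^k_u\ge\delta V_u$.

Substitute (6) into (5) and sum over $k$. The terminal prices telescope, and $P^{K+1}_u\ge P^1_u$. Thus
$$\sum_kW(x^k)\ge K\Big(W(x^*)-\delta\,\mathbb E\sum_uV_uz_u-\Delta\Big)+\mathbb E\sum_{u,k}e^k_u. \tag{7}$$

*Step 2: the discarded uses.* By (3),
$$P^{k+1}_u\ge\frac{(1-\eta)(1+\eta)^{s^k_u}P^k_u}{1+\eta e^k_u/(2V_u)}.$$
Take logarithms, sum over $k$, and use $P^{K+1}_u/P^1_u\le2/\delta$. This gives
$$\ln(1+\eta)\sum_ks^k_u\le\ln\frac2\delta-K\ln(1-\eta)+\frac\eta{2V_u}\sum_ke^k_u.$$
We have $\ln(2/\delta)\le\eta^2K$ and $-\ln(1-\eta)\le\eta+\eta^2$. Also $\ln(1+\eta)\ge\eta-\eta^2/2\ge\eta/2$, and $(1+2\eta)/(1-\eta/2)\le1+3\eta$. Therefore
$$\sum_ks^k_u\le K'+\frac1{V_u}\sum_ke^k_u.$$

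Each discarded use of $u$ has weight at most $V_u$. The discarded weight is thus at most $\sum_ke^k_u$, and so
$$K'W(y)\ge\sum_kW(x^k)-\mathbb E\sum_{u,k}e^k_u.$$
Together with (7), this proves the lemma. ∎

## Appendix B: Proof of Lemma 3

### A. Estimating the Prices

To each history $h$ and pass $k$, attach
$$S=\lceil8H^2\ln(2n)/(\delta\eta)^2\rceil$$
independent simulated completions of $h$. Regard all these seeds as drawn in advance, independently of one another and of the true input. The implementation draws each one when it is first needed and stores it. Given the seeds, each pass is a fixed causal rule, which is the same on true and simulated paths.

At a history $h$ through slot $t$, let $\hat P_u$ be the average of $P^k_u$ over the attached completions. Define $\hat\pi$ by substituting $\hat P_u$ for $\mathbb E_t[P^k_u]$ in (4). Put
$$\rho(h)=\max_u\frac{|\hat P_u-\mathbb E_t[P^k_u]|}{\delta V_u},$$
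with the maximum taken over the units that have arrived.

Given the seeds of the earlier passes, $P^k_u/V_u$ is a fixed function of the path, with values in $[0,2]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give, for each $h$,
$$\mathbb E\rho(h)\le\delta^{-1}\sqrt{2\ln(2n)/S}\le\eta/(2H). \tag{8}$$

Both $\hat P_u$ and $\mathbb E_t[P^k_u]$ are at least $\delta V_u$, so $|\pi-\hat\pi|\le\rho\min(\pi,\hat\pi)$. For $w>0$ it follows that
$$w-\pi\le(w-\hat\pi)^++\rho w.$$
Our passes use a unit only when $w>\hat\pi$, and in that case
$$w-\pi\ge(w-\hat\pi)^+-\rho w.$$

Let $g_t$ be the largest weight obtainable in slot $t$ under (1). It is attained by a $0/1$ choice. Acting only in slot $t$ is a plan, so $\mathbb Eg_t\le\mathrm{OPT}$. The true history $h_t$ is independent of the seeds, so (8) gives $2\sum_t\mathbb E[\rho(h_t)g_t]\le\eta\,\mathrm{OPT}$. Consequently
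$$\Delta_k\le\mathbb E\sum_{u,t}(w_{u,t}-\hat\pi^k_{u,t})^+(x^*_{u,t}-x^k_{u,t})+\eta\,\mathrm{OPT}. \tag{9}$$

### B. Part (a)

Apply the index rule with $\hat\pi$. In each slot it maximizes $\sum_u(w-\hat\pi)^+x_u$ over all nonnegative $x$ satisfying (1). The first term of (9) is therefore nonpositive.

Let $\tau_k$ be the cost of running passes $1,\dots,k$ along one path. Pass $k$ evaluates the earlier passes on at most $HS$ other paths. Hence $\tau_k\le(HS+1)\tau_{k-1}+HS\,(2n)^{O(1)}$, which gives the stated time.

### C. Part (b)

Fix a block. Condition on the seeds used for prices, on the earlier passes, and on this pass before the block. The pass now faces a control problem of at most $\ell$ steps. Its state consists of the history $h$ and the set $\sigma$ of units already used in the block. At each history there are at most $A=(n+1)^{M\ell}$ such sets.

An action $\alpha$ is a set of units outside $\sigma$ that satisfies (1) and has $w>\hat\pi$ for every member. Its reward is $r(h,\alpha)=\sum_{u\in\alpha}(w-\hat\pi)\in[0,MV]$. The optimal continuation value is zero in the last slot of the block. Otherwise it is
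$$J(h,\sigma)=\mathbb E\Big[\max_\alpha\{r(h',\alpha)+J(h',\sigma\cup\alpha)\}\,\Big|\,h\Big],$$
where $h'$ is the next history.

Attach to each pair $(h,k)$ a further $S'=\lceil(2A\ell^2/\eta)^2\rceil$ independent samples of $h'$. Define $\hat J$ by the same recursion, with sample averages in place of expectations. Let $\xi(h)=\max_\sigma|\hat J(h,\sigma)-J(h,\sigma)|$.

One level of the recursion averages at most $A$ functions with values in $[0,\ell MV]$. It therefore adds at most $A\ell MV/\sqrt{S'}$ to the expected error. Backward induction gives $\mathbb E\xi(h)\le\eta MV/2$.

The pass chooses an action maximizing $r+\hat J$. This action is within $2\xi(h)$ of maximizing $r+J$. Summing over the block shows that the pass loses at most $\eta MV$ per slot, in expectation, against any causal rule for the block. The restriction of $x^*$ to the block, with its uses of nonpositive $w-\hat\pi$ deleted, is such a rule. The first term of (9) is thus at most $\eta VMH$. The second is at most $\eta VMH$ because $\mathrm{OPT}\le VMH$.

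Each decision examines at most $\ell(S')^\ell$ histories. At each, it evaluates the earlier passes on $S$ paths and enumerates at most $A^2$ pairs $(\sigma,\alpha)$. Iterating over the $K$ passes gives the stated time. ∎

## Appendix C: Proof of Lemma 4

Write $y_{j,t}=\sum_{u\in j}y_{u,t}$. Draw independent uniform variables $\theta_j\in[0,1)$. Job $j$ *requests* slot $t$ if $\lfloor\theta_j+\sum_{s\le t}y_{j,s}\rfloor$ increases at $t$. This is systematic sampling.

Condition on the input and the plan. Requests of different jobs are independent, and job $j$ requests slot $t$ with probability $y_{j,t}$. Its total number of requests is one of the two integers nearest to $\sum_ty_{j,t}$, so it is at most $B_j$. Since $U_j$ is linear between integers, granting all requests would give the same expected gain as the rates $y_{j,t}$. By Lemma 1, that gain is at least $W(y)$.

If more than $M$ jobs request a slot, keep $M$ of them uniformly at random. Given $\theta_j$, a request of job $j$ is kept with probability
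$$p_{j,t}=\mathbb E\min\{1,M/(1+X)\},$$
where $X$ counts the other requests. The mean and variance of $X$ are at most $M$. Hence
$$1-p_{j,t}\le\frac{\mathbb E(1+X-M)^+}{M+1}\le\frac{1+\sqrt M/2}{M+1}\le M^{-1/2}.$$

Put $\gamma=1-M^{-1/2}$. Compute $p_{j,t}$ by convolution from the rates of slot $t$, and serve a kept request with probability $\gamma/p_{j,t}$. Given $\theta_j$, each request of $j$ is now served with probability exactly $\gamma$.

The expected running reward is therefore multiplied by exactly $\gamma$. If $i$ of a job's $r\ge1$ requests are served, concavity gives $U_j(i)\ge(i/r)U_j(r)$. The expected terminal value is therefore multiplied by at least $\gamma$. ∎

## Appendix D: Proof of Theorem 2

Scale so that $V=1$, and take all ceilings equal to $1$. Let $q=\lceil32/\varepsilon\rceil$ and $\eta=\delta=1/q$. Apply Lemmas 2 and 3 with an optimal $0/1$ plan. Since $\sum x^*_{u,t}\le MH$ and $\mathrm{OPT}\le MH$, either part of Lemma 3 gives
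$$W(y)\ge\mathrm{OPT}-7\eta MH. \tag{10}$$
If $M\ge q^2$, use $\ell=1$ and Lemma 4, which loses at most another $\eta MH$. From now on assume $M<q^2$.

### A. Simplifying the Instance

Draw $i$ uniformly from $\{0,\dots,q-1\}$ and put
$$T_0=q^{7i},\quad \ell=qT_0,\quad b=q^3T_0,\quad D=q^5T_0,\quad L=q^7T_0.$$
Call a job *short* if its window has at most $T_0$ slots, and *long* if it has more than $L$. Make three changes, each decided when a job arrives.

1. Round every $m_u$ down to a multiple of $\eta$. This lowers the optimum by at most $\eta MH$.
2. Delete the jobs that are neither short nor long. Each job is deleted for at most one value of $i$. The expected loss is at most $\eta MH$.
3. Delete the short jobs whose windows cross a block boundary. They can be served in at most $2T_0$ slots per boundary. The loss is at most $2T_0MH/\ell=2\eta MH$.

A schedule for the simplified instance earns at least as much in the original one. Compute a plan $y$ for the simplified instance by Lemma 3(b). Since $M<q^2$ and $\ell\le q^{7q}$, the running time is as claimed. By (10), averaging over $i$,
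$$W(y)\ge\mathrm{OPT}-11\eta MH. \tag{11}$$

### B. Executing the Plan

For each block, draw an independent uniform $k\in\{1,\dots,K'\}$. The *requests* in that block are the retained uses of pass $k$. There are none if $k>K$. The pair $(u,t)$ is requested with probability $y_{u,t}$. In each slot there are at most $M$ requests, and they belong to distinct jobs.

The units of a long job that share one rounded value form a *group*. A group is *large* if it has at least $b$ units. For each rounded value, the units of the remaining groups with that value form a *pool*. There are at most $q+1\le2q$ pools.

Divide time into *epochs* of $D$ slots, the last possibly shorter. Each epoch is a union of blocks. At the start of an epoch, each pool lists its unspent units whose windows contain the whole epoch, in order of deadline.

In each slot, handle the requests in the following order.

1. For a unit of a short job, serve the job and spend that unit. The unit is unspent, because the job lies in one block and a pass uses each unit at most once per block.
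2. For a unit of a large group, serve the job and spend any unspent unit of the group. If there is none, the request fails.
3. For a unit of a pool, find the first unspent unit on that pool's list whose job has not yet been served in this slot. Serve that job and spend that unit. If there is none, the request fails.

This is a feasible causal on/off schedule. Each successful request spends a new unit of the requested weight. By Lemma 1, the gain is at least $W(y)$ minus the expected number of failures. To bound the failures, condition on $i$, the input and the passes. Only the independent block draws remain random.

Consider a large group with $g\ge b$ units. Its number of requests $X$ is a sum of independent variables in $[0,\ell]$. Its mean $\mu$ is at most $g$, by (2), and $\operatorname{Var}X\le\ell\mu$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E(X-g)^+\le\mathbb E\big[(X-\mu)\mathbf 1\{X>g\}\big]\le\sqrt{\ell\mu\cdot\mu/g}\le\eta\mu.$$
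The means sum to at most $MH$. Large groups therefore cause at most $\eta MH$ expected failures.

**Lemma 5.** *Each pool causes at most $10\eta^2MH$ expected failures.*

The pools together cause at most $20\eta MH$ expected failures. With (11), the total loss is at most $32\eta MH\le\varepsilon MH$. ∎

### C. Proof of Lemma 5

We may assume $H>L$, since otherwise there are no long jobs. There are then at most $2H/D$ epochs.

Let $Y_E$ be the number of requests to the pool in epoch $E$, and let $\mu_E$ be its mean. The variable $Y_E$ is a sum of at most $D/\ell$ independent variables in $[0,M\ell]$. Hence
$$\sum_E\mathbb E|Y_E-\mu_E|\le\frac{2H}D\,M\sqrt{D\ell}=2\eta^2MH. \tag{12}$$

Call a unit of the pool *adjacent* to $E$ if its window contains $E$. The epochs adjacent to a unit are consecutive, and there are at least $q^2-1$ of them. For a set $\mathcal S$ of epochs, let $\Gamma(\mathcal S)$ be the set of units adjacent to some member. Let $\nu$ be the largest number of units that can be assigned to adjacent epochs, with at most $Y_E$ units assigned to $E$. The deficiency form of Hall's theorem states that
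$$\sum_EY_E-\nu=\max_{\mathcal S}\Big(\sum_{E\in\mathcal S}Y_E-|\Gamma(\mathcal S)|\Big). \tag{13}$$

*Step 1: almost all requests can be assigned.* We claim that every $\mathcal S$ satisfies
$$\sum_{E\in\mathcal S}\mu_E\le|\Gamma(\mathcal S)|+6\eta^2MH. \tag{14}$$

First add to $\mathcal S$ every gap of fewer than $q^2-1$ epochs between two of its members. A unit adjacent to an epoch in such a gap is also adjacent to one of those two members. So $\Gamma(\mathcal S)$ is unchanged, and the left side of (14) can only grow. The number of maximal runs of consecutive epochs in $\mathcal S$ is now at most
$$1+\frac H{(q^2-1)D}\le\frac{3H}L.$$

The first and last epochs of the runs contribute at most $2MD\cdot3H/L=6\eta^2MH$ to the left side of (14). Now let $E$ be an interior epoch of a run. A long window that meets $E$ contains $E$ or one of its two neighbors. Thus every unit of the pool that the plan uses in $E$ belongs to $\Gamma(\mathcal S)$. By (2), the interior epochs contribute at most $|\Gamma(\mathcal S)|$ in total. This proves (14).

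Combining (12)–(14) gives
$$\mathbb E\Big[\sum_EY_E-\nu\Big]\le8\eta^2MH. \tag{15}$$

*Step 2: the online rule nearly attains $\nu$.* Fix all the requests. At the start of an epoch $E$, let $\Psi$ be the number of units already spent, plus the size of a maximum assignment of the unspent units to the remaining epochs. Initially $\Psi=\nu$. After the last epoch, $\Psi$ is the number of successful requests.

Let $A^*$ consist of the first $Y_E$ units on the list, or of the whole list if it is shorter. Some maximum assignment gives exactly $A^*$ to $E$. To see this, suppose $u\in A^*$ is not assigned to $E$. If $E$ has room, move $u$ there. Otherwise $E$ holds a unit $u'\notin A^*$, whose deadline is no earlier than that of $u$, and the two can exchange roles. Spending $A^*$ would therefore leave $\Psi$ unchanged.

Let $A$ be the set actually spent in $E$. Removing one unit lowers a maximum assignment by at most one. So $\Psi$ decreases by at most
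$$|A^*|-|A|+|A\setminus A^*|=|A^*\setminus A|.$$

If every request in $E$ spends a unit of $A^*$, then $A=A^*$. Otherwise, consider a request that fails or spends a unit outside $A^*$. At that moment, every unspent unit of $A^*$ belongs to a job already served in the slot. There are fewer than $M$ such jobs, and each has fewer than $b$ units in the pool. Hence $|A^*\setminus A|\le Mb$.

Over all epochs, $\Psi$ decreases by at most $Mb\cdot2H/D=2\eta^2MH$. Adding this to (15) proves the lemma. ∎

## Appendix E: Proof of Corollary 2

Fix a small $\zeta>0$. As in Lemma 1, convert an optimal policy into a $0/1$ plan with positive weights. Weights in slot $t$ are at most $\beta^tC$, so the value of this plan is at most $CM/(1-\beta)$.

Cut time into frames of $H=\lceil\bar T/\zeta\rceil$ slots with a uniformly random offset, so that the first frame may be shorter. Ignore the jobs whose windows cross a frame boundary. Each job is ignored with probability at most $\zeta$, so the plan keeps at least a fraction $1-\zeta$ of its value.

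Given the earlier history, each frame is a separate instance satisfying A1–A4. After sizes are truncated to window lengths, it has $n\le NH$. The simulator runs the cost chain and the arrival process.

For (b), let $r_j$ be the arrival slot of job $j$, and use the ceilings $V_u=\beta^{r_j}(1-c_{\min})+m_u$. They give spread at most $R$. Apply Theorem 1 in each frame with accuracy $\zeta=\varepsilon/2$.

For (a), first suppose $H\le1/(1-\beta)$. In a frame starting at $t_0$, apply Theorem 2 with accuracy $\zeta$ and $V=\beta^{t_0}C$. The errors sum to at most
$$\zeta CMH\Big(1+\frac1{1-\beta^H}\Big)\le\zeta CM\Big(2H+\frac1{1-\beta}\Big)\le\frac{3\zeta CM}{1-\beta}.$$
The ignored jobs cost at most another $\zeta CM/(1-\beta)$.

Now suppose $H>1/(1-\beta)$. Use instead a single instance consisting of the first
$$H'=\Big\lceil\frac{\ln(1/\zeta)}{1-\beta}\Big\rceil\le H\ln(1/\zeta)+1$$
slots. Truncate the windows at $H'$, leave the values $m_u$ unchanged, and idle afterwards. The omitted slots carry weight at most $\zeta CM/(1-\beta)$. Theorem 2 with $V=C$ loses at most $\zeta CMH'$.

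In both cases the gap is at most $\zeta\big(4+\ln(1/\zeta)\big)CM/(1-\beta)$. Choose $\zeta$ so that $\zeta\big(4+\ln(1/\zeta)\big)\le\varepsilon$. ∎

## References

[1] Z. Yu, Y. Xu and L. Tong, "Deadline scheduling as restless bandits," *IEEE Trans. Autom. Control*, 2018; arXiv:1610.00399.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[3] Y. Xu, F. Pan and L. Tong, "Dynamic scheduling for charging electric vehicles: A priority rule," *IEEE Trans. Autom. Control*, 2016.

[4] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, 1990.

[5] N. Gast, B. Gaujal and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064.

[6] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132.

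[7] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010.

[8] D. B. Brown and J. Zhang, "Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality," *Oper. Res.*, 2022.

[9] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv preprint, 2018.

[10] S. Cetin, Y. Chen and D. A. Goldberg, "Online stochastic packing with general correlations," arXiv preprint, 2025.

[11] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv preprint, 2025.

[12] B. Awerbuch, Y. Azar and S. Plotkin, "Throughput-competitive on-line routing," *Proc. FOCS*, 1993.

[13] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Comput.*, 2007.

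[14] M. Kapralov, "Better bounds for matchings in the streaming model," *Proc. SODA*, 2013.

[15] S. Assadi, S. C. Liu and R. E. Tarjan, "An auction algorithm for bipartite matching in streaming and massively parallel computation models," *Proc. SOSA*, 2021.

[16] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," *Proc. EC*, 2021.

[17] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[18] M. Kearns, Y. Mansour and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, 2002.

[19] F. Glover, "Maximum matching in a convex bipartite graph," *Naval Res. Logist. Quart.*, 1967.

[20] N. Anari, R. Niazadeh, A. Saberi and A. Shameli, "Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection," *Proc. EC*, 2019.
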